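\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\reg}{\mathrm{Regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Reinforcement Learning with Half of the Digits:\\ Transition Core, Memory, and Regret}
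\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MatrixRL algorithm of Yang and Wang learns a transition model $P=\phi^\top M^*\psi$ by maintaining an estimate of the $d\times d'$ core $M^*$, together with a Gram matrix that says where the estimate can be trusted. We ask how many bits of this an agent has to remember. We give a learner whose regret over $N$ episodes of horizon $H$ is $\poly(d,d',H,\log N)\sqrt N$ and whose entire memory is $\big(\frac{dd'}{4}+O(1)\big)\log_2N$ bits as $N\to\infty$. This is half of what it takes to write down the core to accuracy $N^{-1/2}$, and the uncertainty costs nothing extra at leading order. The constant $1/4$ is optimal when $H\ge d'$. More generally, regret $N^{1-\alpha}$ costs $\frac\alpha2\log_2N$ bits per entry of the core for every $\alpha\le1/2$. If the next-state features $\psi$ are withheld, then $\sqrt N$ regret requires about $\frac{dH}{2}\log_2N$ bits, even when $d'=d$. Thus $\psi$, which is known to be unnecessary for low regret, is what permits memory that does not scale with the horizon. The results are information-theoretic: we count the bits carried from one step to the next and do not bound computation.
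\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a large state space cannot keep a table of what it has seen. Features let it keep a summary instead. \citet{yang2019} study Markov decision processes (MDPs) whose transitions factor through two given feature maps,
\[
P(s'\mid s,a)=\phi(s,a)^\top M^*\psi(s'),\qquad \phi(s,a)\in\RR^d,\quad\psi(s')\in\RR^{d'}.
\]
The only unknown is the \emph{transition core} $M^*$. Their algorithm, MatrixRL, summarizes its experience in two matrices: a ridge estimate $M_n$ of the core and a $d\times d$ Gram matrix $A_n$. They point out that it runs in space $O(d^2)$, counted in real numbers.

Since the unknown is a finite array, one can ask for the exact cost of this summary in bits. There is a natural guess. Regret $\sqrt N$ over $N$ episodes calls for policies that are $N^{-1/2}$-optimal. Planning to that accuracy seems to need the core to the same accuracy, which takes $\frac12\log_2N$ bits per entry. On top of that, exploration seems to need a record of the uncertainty, such as $A_n$. This leads to the question of this paper:
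\[
\text{\it How many digits of the transition core does an agent need to remember?}
\]
We also ask about the role of $\psi$. \citet{jin2020} obtained $\sqrt N$ regret from $\phi$ alone, and most later work has dropped the second feature map. Does knowing it save any memory?

\subsection{Our Approach and Main Results}

Both parts of the natural guess are wrong. For any $\eps\in(0,1/2]$, our algorithm, CoreTree, has regret at most
\[
\eps N+\poly\big(d,d',H,\log(1/\eps)\big)/\eps
\]
for all $N$. As $\eps\to0$ it uses $\big(\frac{dd'}2+O(1)\big)\log_2(1/\eps)$ bits in total. It needs no norm or regularity condition on the features. We prove a matching lower bound, and a larger one for learners that are not given $\psi$. Table~\ref{tab:main} shows the case $\eps=N^{-1/2}$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Given to the learner & Bits of memory, divided by $\log_2N$ & Result\\
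\midrule
$\phi$ and $\psi$ & at most $\frac14\big(dd'+O(1)\big)$ & Theorem~\ref{thm:half}\\[2pt]
$\phi$ and $\psi$ & at least $\frac14(d-4)(\min\{d',H\}-4)$ & Theorem~\ref{thm:lower}\\[2pt]
$\phi$ only, with $d'=d$ & at least $\frac12(d-4)(H-4)$ & Theorem~\ref{thm:nopsi}\\
\bottomrule
\end{tabular}
\caption{Worst-case memory for regret $\sqrt N\,\mathrm{polylog}N$, with $d,d',H\ge5$ fixed and $N\to\infty$.}
\label{tab:main}
\end{table}

It does not work to round every entry of the core to accuracy $\sqrt\eps$. Near a tie between two very different policies, this loses $\sqrt\eps$ per episode. However, the optimal value is a convex function of the core up to a quadratic correction, and a Lipschitz convex function cannot bend sharply everywhere. We use this to cut the set of cores into roughly $\eps^{-dd'/2}$ cells of unequal shapes. Within a cell, the square roots of all trajectory probabilities and of all suboptimality gaps are nearly constant.

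CoreTree then learns through measurements that can hardly distinguish two cores in the same cell, and it rounds each outcome at thresholds that split few cells. As a result, it has only slightly more possible \emph{histories} than there are cells. It stores the index of its history, which determines its estimate, its confidence set and every policy it has played. The same argument shows that if the core is known to have rank $k$, then $O(k(d+d')\log(dd'H/\eps))$ bits are enough.

To our knowledge, this is the first memory--regret tradeoff for RL with features that is sharp in its leading constant. The price is a polynomial factor of high degree in the regret, and the algorithm is not computationally efficient.

\subsection{Related Literature}

MatrixRL stores $d^2+dd'$ real numbers, and its regret has a much better dependence on $d$ and $H$ than ours \citep{yang2019}. Value-targeted regression for linear mixture MDPs also keeps a full Gram matrix \citep{ayoub2020}. When $\psi$ is not given, LSVI-UCB stores all past transitions \citep{jin2020}. \citet{john2024} reduce its storage while keeping sublinear regret, and \citet{zanette2022} obtain $\sqrt N$ regret with $\widetilde O(d^3H^2)$ storage. For multi-armed bandits a constant number of words suffices \citep{liau2018}, and \citet{huang2026} trade memory against the number of batches.

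Our notion of memory is the finite-state one of \citet{hellman1970} and \citet{raz2016}. The closest earlier idea is due to \citet{steinhardt2016}. They simulate a statistical query algorithm for a class $\mathcal F$ with $\log|\mathcal F|$ bits times a logarithmic factor, by storing a short record from which the algorithm's state is recomputed. Shifting a rounding grid so that noisy computations give repeatable answers goes back at least to \citet{saks1999}, and was applied to statistical queries by \citet{impagliazzo2022}. We use shifted grids to make the logarithmic overhead additive, which a sharp constant requires.

The exponent $1/2$ is that of the polytope approximation theorems of \citet{dudley1974} and \citet{bronshtein1975}. Lemma~\ref{lem:cover} is a relative of the economic cap covering \citep{barany1988}, and its proof uses the parametrization of monotone maps by \citet{minty1962}. These results bound the length of a description. Our task is to show that an exploring agent can find the description with low regret and without ever holding a longer one. The second phase of CoreTree is phased elimination for a misspecified linear bandit \citep{lattimore2020} with barycentric spanners \citep{awerbuch2008}. A different reduction from linear MDPs to a linear bandit over policies appears in \citet{liu2023}.

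\section{Problem Formulation}

We consider an episodic MDP with finite state and action sets $\cS$ and $\cA$, whose sizes appear in none of our bounds. The reward function $r:\cS\times\cA\to[0,1]$ is known. Each episode starts at $s_1=s_0$ and produces a trajectory $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ with total reward $R=\sum_hr(s_h,a_h)$. The kernel $P$ is the same at all stages. A policy is a map $\pi:\cS\times[H]\to\cA$. The regret after $N$ episodes is
\[
\reg(N)=NV^*-\EE\sum_{n=1}^NR_n,
\]
where $V^*$ is the optimal value at $s_0$ and $R_n$ is the total reward of episode $n$.

\begin{assumption}[Transition core; \citealp{yang2019}]\label{ass:core}
There are given maps $\phi:\cS\times\cA\to\RR^d$ and $\psi:\cS\to\RR^{d'}$, and an unknown matrix $M^*$, such that $P(s'\mid s,a)=\phi(s,a)^\top M^*\psi(s')$.
\end{assumption}

The kernels of this form make up a compact convex set of some dimension $q\le dd'$. We assume $q\ge1$, since otherwise there is nothing to learn. We identify the set with a convex body $\Theta\subset\RR^q$, so that $\theta\mapsto P_\theta$ is affine, and we write $\theta^*$ for the true parameter. Let $\PP^\pi_\theta$, $\EE^\pi_\theta$ and $V_\theta^\pi$ be the trajectory law, expectation and value of $\pi$ under $P_\theta$. Let
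\[
\gap_\theta(\pi)=\max_{\pi'}V_\theta^{\pi'}-V^\pi_\theta .
\]

\begin{definition}
An \emph{$m$-bit learner} has a register with at most $2^m$ possible contents. At each step it chooses an action $a$ as a function of the register and the current state $s$. After observing $s'$, it overwrites the register with a function of the old content and $(s,a,s')$. These two functions and the initial content may depend in any way on the given data, but not on the unknown kernel.
\end{definition}

Our algorithm is deterministic, and its counters are charged to its memory. Our lower bounds hold even if the two functions are randomized and may depend on the current time.

\section{RL Exploration with Bounded Memory}

In this section the learner knows a set $\cM\subseteq\Theta$ that contains $\theta^*$. The main case is $\cM=\Theta$. We fix $\eps\in(0,1/2]$ and set
\begin{equation}\label{eq:params}
\Lambda=\lceil100\,qH\ln(2/\eps)\rceil,\qquad D=\Lambda^4,\qquad \gamma=\eps/\Lambda^7,\qquad\delta=\sqrt\eps/\Lambda^{14}.
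\end{equation}

\subsection{The CoreTree Algorithm}

The algorithm keeps track of a set $\cC\subseteq\cM$ of surviving parameters, which it shrinks by asking queries. Every choice below is made by a fixed rule.

\paragraph{Cells.}
Let $\Hel(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance, and define
\[
\rho(\theta,\theta')=\max_\pi\ \max\Big\{\Hel(\PP^\pi_\theta,\PP^\pi_{\theta'}),\ \Big|\sqrt{\gap_\theta(\pi)}-\sqrt{\gap_{\theta'}(\pi)}\Big|\Big\}.
\]
Let $\cN(\cM,\delta)$ be the least number of parts in a partition of $\cM$ into sets of $\rho$-diameter at most $\delta$. We fix such a partition and call its parts \emph{cells}.

\paragraph{Asking a query.}
A \emph{trial} plays one or two episodes with specified policies. It outputs a number $X\in[-H,H]$, which is a sum of per-step terms in $[-1,1]$. A \emph{query} consists of a trial, a resolution $w$ and a second-moment bound $v$. Put
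\[
f(\theta)=\EE_\theta X,\qquad\sigma=\frac{w}{8D},\qquad n=\Big\lceil\Lambda^2\Big(\frac v{\sigma^2}+\frac H\sigma\Big)\Big\rceil .
\]
Each offset $o\in\{0,4\sigma,\dots,4(D-1)\sigma\}$ divides the line into intervals $J_j=[o+jw/2,\ o+(j+1)w/2)$, $j\in\mathbb Z$, and defines the sets
\[
\cC_j=\big\{\theta\in\cC:\ [f(\theta)-\sigma,f(\theta)+\sigma]\cap J_j\neq\emptyset\big\}.
\]
The learner selects the offset that minimizes $\sum_j\#\{\text{cells that meet }\cC_j\}$. It runs $n$ trials, rounding every per-step term to the nearest multiple of $\sigma/(2H)$. If the average output lies in $J_j$, it replaces $\cC$ by $\cC_j$. If this set is empty, it plays a fixed action forever. After the query,
\begin{equation}\label{eq:resolution}
|f(\theta)-f(\theta')|\le w/2+2\sigma\le w\qquad\text{for all }\theta,\theta'\in\cC .
\end{equation}

\paragraph{Exploring the transitions.}
Let $K(\cC)$ be the closure of $(1-\gamma)\,\mathrm{conv}(\cC)+\gamma\Theta$. It is a convex body with $\cC\subseteq K(\cC)\subseteq\Theta$. By the theorem of \citet{john1948}, there are affine coordinates $c(\theta)\in\RR^q$ in which $K(\cC)$ contains the unit ball and lies in the ball of radius $q$, both centered at the origin. Let $\hth$ be the parameter with $c(\hth)=0$. Each transition probability is affine in $c$ and nonnegative on the unit ball. Hence, for all $\theta\in\Theta$,
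\begin{equation}\label{eq:score}
P_\theta(s'\mid s,a)=P_{\hth}(s'\mid s,a)\big(1+\langle\zeta(s,a,s'),c(\theta)\rangle\big),\qquad\|\zeta(s,a,s')\|_2\le1,
\end{equation}
where we take $\zeta=0$ if $P_{\hth}(s'\mid s,a)=0$. Define
\[
I(s,a)=\sum_{s'}P_{\hth}(s'\mid s,a)\,\zeta(s,a,s')\zeta(s,a,s')^\top,\qquad
\omega(\cC)=\max_\pi\EE^\pi_{\hth}\sum_{h=1}^H\tr\, I(s_h,a_h).
\]
We abbreviate $\zeta_h=\zeta(s_h,a_h,s_{h+1})$ and $I_h=I(s_h,a_h)$. The number $\omega(\cC)$ measures how much uncertainty any policy can still encounter. While it is large, the learner plays a maximizing policy and queries the entries of $\sum_h\zeta_h$ and $\sum_hI_h$.

\paragraph{Comparing policies.}
Once $\omega(\cC)$ is small, every value $V^\pi_\theta$ is nearly affine in $c(\theta)$, with slope
\[
x^\pi=\EE^\pi_{\hth}\Big[R\sum_h\zeta_h\Big].
\]
From then on $\hth$, $c$ and $x^\pi$ stay fixed. Let $\Pi(\cC)$ be the set of policies that are optimal for some $\theta\in\cC$, and let
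\[
\Delta(\cC)=\sup\{\gap_\theta(\pi):\theta\in\cC,\ \pi\in\Pi(\cC)\}.
\]
A finite subset of $\RR^q$ has a \emph{barycentric spanner}: at most $q$ of its members, of which every member is a linear combination with coefficients in $[-1,1]$ \citep{awerbuch2008}. The learner queries value differences along such a spanner. Algorithm~\ref{alg:main} puts the two phases together.

\begin{algorithm}[htb]
\caption{CoreTree}\label{alg:main}\small
\begin{algorithmic}[1]
\State \textbf{Input:} $r,\phi,\psi,H$, the set $\cM$, and the accuracy $\eps$;
\State \textbf{Initialize:} $\cC\gets\cM$;
\While{$\omega(\cC)>\eps/\Lambda^3$}\Comment{a round of Phase I}
\State Fix $\zeta$, $I$, $\omega=\omega(\cC)$ and a policy $\pi$ that attains $\omega$;
\For{each of the $q+q^2$ entries $X$ of $\sum_h\zeta_h$ and $\sum_hI_h$}
\State Query $X$, computed from one episode of $\pi$, with $w=\omega/\Lambda^6$ and $v=\Lambda^3\omega$;
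\EndFor
\EndWhile
\State Fix the vectors $x^\pi$ using the current $\cC$;
\While{$\Delta(\cC)>\eps/2$}\Comment{a round of Phase II}
\State Fix $\Delta=\Delta(\cC)$, a policy $\pi_0\in\Pi(\cC)$, and a barycentric spanner of $\{x^\pi-x^{\pi_0}:\pi\in\Pi(\cC)\}$;
\For{each member $x^{\pi_i}-x^{\pi_0}$ of the spanner}
\State Query $X=(R\text{ of an episode of }\pi_i)-(R\text{ of an episode of }\pi_0)$ with $w=\Delta/(8q)$ and $v=H^2$;
\EndFor
\EndWhile
\State Play one policy of $\Pi(\cC)$ forever.
\end{algorithmic}
\end{algorithm}

\paragraph{What is stored.}
The sequences of interval indices $j$ that leave $\cC$ nonempty form a tree, which depends only on the input. A node of the tree determines $\cC$, the next query and all quantities fixed along the way. The register holds the number of the current node, a step counter and one running sum.

\subsection{Memory and Regret Bounds for CoreTree}

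The first theorem says that learning takes essentially no more memory than naming a cell.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:core} hold and let $\theta^*\in\cM$. Then Algorithm~\ref{alg:main} is an $m$-bit learner with
\[
m\le\log_2\cN(\cM,\delta)+O\big(\log(\Lambda/\eps)\big),
\]
and for every $N$ it satisfies $\reg(N)\le\eps N+\Lambda^{33}/\eps$.
\end{theorem}

Here and below, $O(\cdot)$ hides only absolute constants. The second theorem counts the cells.

\begin{theorem}\label{thm:half}
For all rewards and features, $\cN(\Theta,\delta)\le\big(\Lambda^{O(1)}/\sqrt\eps\big)^{q+1}$. Consequently, Algorithm~\ref{alg:main} with $\cM=\Theta$ has regret at most $\eps N+\Lambda^{33}/\eps$ and uses at most
\[
\frac{q}{2}\log_2\frac1\eps+O\Big(q\log\Lambda+\log\frac1\eps\Big)
\]
bits, where $q\le dd'$.
\end{theorem}

Prior knowledge about the core reduces the memory further.

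\begin{corollary}\label{cor:structured}
The regret bound of Theorem~\ref{thm:main} is attained with $\log_2|\cM|+O(\log(\Lambda/\eps))$ bits if $\cM$ is finite. It is attained with $O\big(k(d+d')\log(dd'H/\eps)\big)$ bits if $M^*$ is known to have rank at most $k$.
\end{corollary}

\textbf{Proof Sketch.}
Each round of Phase I traps the survivors in a thin slab and halves the volume of $K(\cC)$. Each round of Phase II halves $\Delta(\cC)$. So there are at most $D$ queries. The mean of every query varies by at most $\sigma$ over the survivors in one cell. In Phase I this is because the statistics have small second moments, and in Phase II it is because only near-optimal policies are compared. Some offset therefore splits at most a $1/D$ fraction of the surviving cells, and each level of the tree has at most $(1+1/D)^D\cN(\cM,\delta)$ nodes. To count the cells, we control both transition probabilities and gaps by nonnegative affine functions on a single convex body in $\RR^{q+1}$. Appendix~\ref{app:upper} has the complete proofs.

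\textbf{Scope.}
Theorems~\ref{thm:main} and~\ref{thm:half} use only that the candidate kernels form a compact convex set of dimension $q$. They therefore also apply to linear mixture MDPs with $q$ parameters.

\textbf{Implementation.}
The tree is a table prepared from the given data. We do not bound the time or the scratch space needed to build it or to decode a node. We have made no attempt to reduce the exponent $33$, so the bounds should be read for large $N$.

\section{Memory Lower Bounds}

\subsection{Lower Bound with Both Feature Maps}

\begin{theorem}\label{thm:lower}
Let $d,d',H\ge5$ and $m\ge0$, and put $q_0=(d-4)(\min\{d',H\}-4)$. There are a state space, rewards and features $\phi,\psi$, with two actions, such that for every $m$-bit learner and every $N$ some core gives
\[
\reg(N)\ge\frac{N\,2^{-2m/q_0}}{1600\,dH^3}.
\]
\end{theorem}

Fix $d,d',H\ge5$ and $\alpha\in(0,1/2]$. Let $m_\alpha(N)$ be the least $m$ such that, for all rewards and features of these dimensions, some $m$-bit learner has regret at most $N^{1-\alpha}(\ln N)^{34}$ for every core. Theorem~\ref{thm:half} with $\eps=N^{-\alpha}$ and Theorem~\ref{thm:lower} give the following.

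\begin{corollary}\label{cor:sharp}
For an absolute constant $C$,
\[
\frac\alpha2\,(d-4)(\min\{d',H\}-4)\le\liminf_{N\to\infty}\frac{m_\alpha(N)}{\log_2N}\le\limsup_{N\to\infty}\frac{m_\alpha(N)}{\log_2N}\le\frac\alpha2\,(dd'+C).
\]
\end{corollary}

When $H\ge d'$, the ratio of the two bounds tends to one as $d$ and $d'$ grow.

\subsection{Lower Bound without the Next-State Features}

\begin{theorem}\label{thm:nopsi}
Let $d,H\ge5$ and $m\ge0$, and put $q_1=(d-4)(H-4)$. There are a state space, rewards and features $\phi$, with two actions, such that the following holds. For every $m$-bit learner that is not given $\psi$, and every $N$, some kernel of the form $\phi^\top M^*\psi$ with $d'=d$ gives
\[
\reg(N)\ge\frac{N\,2^{-m/q_1}}{140\,dH^4\,(4+m/q_1)}.
\]
\end{theorem}

\textbf{Remark.}
Without $\psi$, regret $N^{1-\alpha}\,\mathrm{polylog}N$ thus requires $(\alpha-o(1))q_1\log_2N$ bits. With $\psi$ and $d'=d$, about $\frac\alpha2d^2\log_2N$ bits suffice. For large $d$ and $H$, knowing $\psi$ saves a factor of about $2H/d$ or more. The factor $H/d$ arises because the learner can recompute the value functions of all stages from the core. The factor $2$ arises because an unknown $\psi$ can concentrate the states near whichever decision boundary is the true one.

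\section{Summary}

We determined the leading term of the memory needed for low regret in the transition-core model when $H\ge d'$. Regret $N^{1-\alpha}$ costs $\frac\alpha2\log_2N$ bits per entry of the core. This is half of the digits that accuracy $N^{-\alpha}$ would take, and it includes everything the agent needs for exploration. The saving depends on knowing the next-state features. Our bounds do not match when $H$ is much smaller than $d'$. We also do not know whether the optimal memory is compatible with polynomial computation, or with the dependence on $d$ and $H$ in the regret of MatrixRL.

\appendix

\section{Analysis and Proofs}\label{app:upper}

We first show that each round makes progress, then count the nodes of the tree and bound the regret, and finally count the cells. The statements in Sections~\ref{sec:phase1}--\ref{sec:count} are deterministic. They hold along every path of the tree, whether or not $\theta^*$ survives. We use $\Lambda\ge100qH$ and $\Lambda\ge100\ln(2/\eps)$ throughout.

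\begin{lemma}\label{lem:hel}
Let $p,p'$ be distributions on a finite set and let $X$ be a function on it.
\begin{enumerate}
\item[(a)] $|\EE_pX-\EE_{p'}X|\le\Hel(p,p')\big(\sqrt{\EE_pX^2}+\sqrt{\EE_{p'}X^2}\big)$.
\item[(b)] If $0\le X\le H$, then $\big|\sqrt{\EE_pX}-\sqrt{\EE_{p'}X}\big|\le\sqrt H\,\Hel(p,p')$.
\item[(c)] $\Hel^2(\PP^\pi_\theta,\PP^\pi_{\theta'})\le H\,\EE^\pi_\theta\sum_h\Hel^2\big(P_\theta(\cdot\mid s_h,a_h),P_{\theta'}(\cdot\mid s_h,a_h)\big)$ for all $\pi,\theta,\theta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and apply Cauchy--Schwarz. Part (b) is the triangle inequality for the vectors $\sqrt{Xp}$ and $\sqrt{Xp'}$. For (c), let $\PP_h$ be the law of a trajectory whose first $h$ transitions follow $\theta$ and whose other transitions follow $\theta'$. Then $\Hel^2(\PP_{h-1},\PP_h)$ equals the expectation of the $h$-th summand. The triangle inequality and Cauchy--Schwarz finish the proof.
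\end{proof}

\subsection{Progress in Phase I}\label{sec:phase1}

Fix a round, with its set $\cC$, body $K=K(\cC)$, policy $\pi$ and number $\omega>\eps/\Lambda^3$. Summing \eqref{eq:score} over $s'$ shows that $\zeta$ has conditional mean zero under $\hth$. Therefore
\begin{equation}\label{eq:moment}
\sum_{s'}P_\theta(s'\mid s,a)\,\zeta(s,a,s')=I(s,a)\,c(\theta)\qquad\text{for all }\theta\in\Theta .
\end{equation}
Put $F(\theta)=\EE^\pi_\theta\sum_hI_h$ and $G(\theta)=\EE^\pi_\theta\sum_h\zeta_h$. These are the quantities queried in the round, and \eqref{eq:moment} gives $G(\theta)=F(\theta)c(\theta)$.

\begin{lemma}\label{lem:variance}
Every $\theta\in K$ satisfies $\omega/(4q^2H^2)\le\tr F(\theta)\le4q^2H^2\omega$. Moreover, every statistic $X$ of the round satisfies $\EE^\pi_\theta X^2\le\Lambda^3\omega$.
\end{lemma}
\begin{proof}
The squared Hellinger distance is at most the $\chi^2$ divergence. So, by \eqref{eq:score},
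\[
\Hel^2\big(P_\theta(\cdot\mid s,a),P_{\hth}(\cdot\mid s,a)\big)\le c(\theta)^\top I(s,a)\,c(\theta)\le q^2\,\tr\, I(s,a).
\]
Applying Lemma~\ref{lem:hel}(c) in both orders gives $\Hel^2(\PP^\pi_\theta,\PP^\pi_{\hth})\le Hq^2\min\{\omega,\tr F(\theta)\}$. Since $0\le\sum_h\tr\, I_h\le H$, Lemma~\ref{lem:hel}(b) yields
\[
\big|\sqrt\omega-\sqrt{\tr F(\theta)}\big|\le qH\sqrt{\min\{\omega,\tr F(\theta)\}}.
\]
The first claim follows because $(1+qH)^2\le4q^2H^2$.

We have $P_\theta\le(1+q)P_{\hth}$, so $\EE_\theta^\pi\sum_h\|\zeta_h\|_2^2\le(1+q)\tr F(\theta)$. Also, each entry of $I_h$ is at most $\tr\, I_h\le1$ in absolute value. By Cauchy--Schwarz, both kinds of statistic satisfy
$\EE^\pi_\theta X^2\le H(1+q)\tr F(\theta)\le8q^3H^3\omega\le\Lambda^3\omega$.
\end{proof}

\begin{lemma}\label{lem:volume}
If the round ends with a nonempty set $\cC'$, then $\vol K(\cC')\le\frac12\vol K$.
\end{lemma}
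\begin{proof}
Fix $\theta^\circ\in\cC'$. Choose a row $u=F_i(\theta^\circ)$ of $F(\theta^\circ)$ whose diagonal entry is largest. By Lemma~\ref{lem:variance}, $\|u\|_2\ge\omega/(4q^3H^2)$. For $\theta\in\cC'$, the identity $G=Fc$ and \eqref{eq:resolution} give
\[
|\langle u,c(\theta)-c(\theta^\circ)\rangle|\le|G_i(\theta)-G_i(\theta^\circ)|+|\langle F_i(\theta)-u,c(\theta)\rangle|\le w+q^{3/2}w\le2q^2w .
\]
For an arbitrary $\theta\in\Theta$, \eqref{eq:moment} shows that each coordinate of $I(s,a)c(\theta)$ lies in $[-1,1]$. Hence $|\langle u,c(\theta)\rangle|\le H$. It follows that, on $K(\cC')$, the function $\langle u,c(\cdot)\rangle$ ranges over an interval of length at most
\[
4q^2w+2\gamma H\le\omega\Big(\frac{4q^2}{\Lambda^6}+\frac{2H}{\Lambda^4}\Big)\le\frac{\omega}{4q^4H^2}\le\frac{\|u\|_2}q .
\]
So, in the coordinates $c$, the body $K(\cC')\subseteq K$ lies in a slab of width $1/q$ perpendicular to $u$.

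In these coordinates $K$ has width at least $2$ in the direction $u$. Take any section of $K$ perpendicular to $u$. The two cones over it, with apexes at points of $K$ that are extreme in the directions $\pm u$, lie in $K$. The section therefore has $(q-1)$-dimensional volume at most $q\vol(K)/2$. Integrating across the slab proves the lemma.
\end{proof}

\subsection{Progress in Phase II}

Now let $\hth$, $c$, $\zeta$ and $x^\pi$ be the objects fixed at the end of Phase I. Put $\xi=\eps/(100q)$.

\begin{lemma}\label{lem:linear}
For every policy $\pi$ and every $\theta$ that survives Phase I,
\[
\big|V^\pi_\theta-V^\pi_{\hth}-\langle x^\pi,c(\theta)\rangle\big|\le\xi .
\]
\end{lemma}
\begin{proof}
Let $y_h=\langle\zeta_h,c(\theta)\rangle$. By \eqref{eq:score}, $V^\pi_\theta=\EE^\pi_{\hth}\big[R\prod_h(1+y_h)\big]$. Expand the product and group the monomials of degree at least two by their two smallest indices:
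\[
\prod_h(1+y_h)=1+\sum_hy_h+\sum_{j<h}y_jy_h\prod_{i>h}(1+y_i).
\]
Under $\PP^\pi_{\hth}$, each factor $1+y_i$ is nonnegative and has mean one given the trajectory up to $(s_i,a_i)$. Since $0\le R\le H$, the error is at most
\[
H\sum_{j<h}\EE^\pi_{\hth}|y_jy_h|\le\frac{H^2}2\,\EE^\pi_{\hth}\sum_hy_h^2\le\frac{H^2q^2}2\cdot\frac{\eps}{\Lambda^3}\le\xi .
\]
The middle inequality uses $\|c(\theta)\|_2\le q$ and the stopping rule of Phase I.
\end{proof}

\begin{lemma}\label{lem:gap}
If a round of Phase II starts with $\Delta=\Delta(\cC)$ and ends with a nonempty set $\cC'$, then $\Delta(\cC')\le\Delta/2$.
\end{lemma}
\begin{proof}
Let $\theta,\theta'\in\cC'$ and $u=c(\theta)-c(\theta')$. By \eqref{eq:resolution} and four uses of Lemma~\ref{lem:linear}, every member of the spanner satisfies $|\langle x^{\pi_i}-x^{\pi_0},u\rangle|\le w+4\xi$. Hence $|\langle x^\pi-x^{\pi'},u\rangle|\le2q(w+4\xi)$ for all $\pi,\pi'\in\Pi(\cC)$. If $\pi$ is optimal for $\theta$ and $\pi'$ is optimal for $\theta'$, then
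\[
\gap_\theta(\pi')\le\big(V_\theta^\pi-V_\theta^{\pi'}\big)-\big(V_{\theta'}^\pi-V_{\theta'}^{\pi'}\big)\le2q(w+4\xi)+4\xi\le\frac\Delta4+0.12\,\eps .
\]
This is at most $\Delta/2$ because $\eps<2\Delta$.
\end{proof}

\subsection{Counting the Nodes}\label{sec:count}

\begin{lemma}\label{lem:stable}
Along every path, the algorithm asks at most $D$ queries. At each query, $|f(\theta)-f(\theta')|\le\sigma$ whenever $\theta,\theta'\in\cC$ lie in the same cell.
\end{lemma}
\begin{proof}
We always have $\gamma^q\vol\,\Theta\le\vol K(\cC)\le\vol\,\Theta$ for nonempty $\cC$. By Lemma~\ref{lem:volume}, Phase I starts at most $1+q\log_2(1/\gamma)\le8q\Lambda$ rounds, each with at most $2q^2$ queries. By Lemma~\ref{lem:gap}, Phase II starts at most $1+\log_2(2H/\eps)\le\Lambda$ rounds, each with at most $q$ queries. The total is at most $17q^3\Lambda\le D$.

In Phase I we have $\sigma=\omega/(8\Lambda^{10})$ and $\eps<\Lambda^3\omega$. Lemmas~\ref{lem:hel}(a) and~\ref{lem:variance} give
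\[
|f(\theta)-f(\theta')|\le2\delta\sqrt{\Lambda^3\omega}\le2\omega/\Lambda^{11}\le\sigma .
\]
In Phase II we have $\sigma=\Delta/(64q\Lambda^4)$ and $\eps<2\Delta$. Here $f(\theta)=\gap_\theta(\pi_0)-\gap_\theta(\pi_i)$, and both gaps are at most $\Delta$ on $\cC$. Their square roots vary by at most $\delta$ within a cell, so
\[
|f(\theta)-f(\theta')|\le4\delta\sqrt\Delta\le6\Delta/\Lambda^{14}\le\sigma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:nodes}
The tree has at most $e(D+1)\,\cN(\cM,\delta)$ nodes.
\end{lemma}
\begin{proof}
Write $\#(\cC)$ for the number of cells that meet $\cC$. Consider a query asked at a node with set $\cC$, and a cell $Z$ that meets $\cC$. By Lemma~\ref{lem:stable}, the intervals $[f(\theta)-\sigma,f(\theta)+\sigma]$ for $\theta\in Z\cap\cC$ all lie in one closed interval of length $3\sigma$. That interval contains at most one point of $4\sigma\mathbb Z$. Since $w/2=4D\sigma$, the endpoint sets of the $D$ shifted grids partition $4\sigma\mathbb Z$. Hence $Z$ meets exactly one $\cC_j$ for all offsets but at most one, and at most two $\cC_j$ for the remaining offset. Averaging over the offsets, the selected one satisfies
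\[
\sum_j\#(\cC_j)\le(1+1/D)\,\#(\cC).
\]
So the sum of $\#(\cC)$ over the nodes of any given depth is at most $(1+1/D)^D\cN(\cM,\delta)\le e\,\cN(\cM,\delta)$. Every node contributes at least one to this sum, and there are at most $D+1$ depths.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Number of trials.} In Phase I,
\[
n\le\Lambda^2\big(64\Lambda^{23}+8H\Lambda^{10}\big)/\omega+1\le66\Lambda^{28}/\eps .
\]
In Phase II, $v/\sigma^2\le\Lambda^{10}/\Delta^2$ and $H/\sigma\le\Lambda^5/\Delta$. As $\Delta\le H$, this gives $n\le3\Lambda^{12}/\Delta^2$.

\emph{Memory.} In both phases $n$ and $1/\sigma$ are at most $(\Lambda/\eps)^{O(1)}$. The running sum, in units of $\sigma/(2H)$, is an integer of absolute value at most $2nH(2H/\sigma+1)$. The sum and the step counter therefore take $O(\log(\Lambda/\eps))$ bits. Lemma~\ref{lem:nodes} bounds the number of nodes, and one more register content is used for the case $\cC=\emptyset$. This proves the memory bound.

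\emph{Survival of $\theta^*$.} Suppose $\theta^*\in\cC$ when a query starts. The trials are independent, with $|X|\le H$ and $\EE X^2\le v$; in Phase I the last bound is Lemma~\ref{lem:variance}. By Bernstein's inequality, their exact average is within $\sigma/2$ of $f(\theta^*)$, except with probability
\[
2\exp\Big(-\frac{n\sigma^2}{8v+8H\sigma/3}\Big)\le2e^{-\Lambda^2/8}.
\]
A trial has at most $2H$ terms, so rounding moves the average by at most $\sigma/2$. If the rounded average is within $\sigma$ of $f(\theta^*)$, then $\theta^*$ survives. Thus $\theta^*$ survives all queries except with probability $2De^{-\Lambda^2/8}\le\eps/(2H)$.

\emph{Regret.} The policy of each episode is determined before the episode starts, so the regret is the expected sum of the gaps of the policies played. Suppose $\theta^*$ always survives. A query of Phase I contributes at most $Hn\le\Lambda^{29}/\eps$. A query of Phase II contributes at most $2\Delta n\le12\Lambda^{12}/\eps$. The final policy has gap at most $\eps/2$. Adding the contribution of the failure event,
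\[
\reg(N)\le D\cdot\frac{\Lambda^{29}}\eps+\frac{\eps N}2+NH\cdot\frac\eps{2H}=\frac{\Lambda^{33}}\eps+\eps N.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:half}}

We use the following facts about self-concordant barriers. Every convex body $K\subset\RR^n$ has a $\nu$-self-concordant barrier $\Phi$ with $\nu=O(n)$ \citep[Theorem 2.5.1]{nn1994}. Write $\|u\|_x^2=u^\top\nabla^2\Phi(x)u$. For interior points $x,x'$ of $K$ and any $y\in K$, the barrier satisfies \citep[Theorems 4.1.5, 4.1.7 and 4.2.4]{nesterov2004}:
\begin{enumerate}
\item[(B1)] $x+u\in K$ whenever $\|u\|_x\le1$;
\item[(B2)] $\langle\nabla\Phi(x)-\nabla\Phi(x'),x-x'\rangle\ge t^2/(1+t)$, where $t=\|x-x'\|_x$;
\item[(B3)] $\langle\nabla\Phi(x),y-x\rangle\le\nu$.
\end{enumerate}
By (B1), every affine function $\ell\ge0$ on $K$ satisfies $|\ell(x)-\ell(x')|\le\|x-x'\|_x\,\ell(x)$.

\begin{lemma}\label{lem:cover}
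Let $K\subset\RR^n$ be a convex body and let $\eta\in(0,1/2]$. For an absolute constant $C$, there is a partition of $K$ into at most $\big(Cn^{3/2}\ln(1/\eta)/\eta\big)^n$ parts with the following property. For all $x,x'$ in the same part and every affine function $\ell:K\to[0,1]$,
\[
\big|\sqrt{\ell(x)}-\sqrt{\ell(x')}\big|\le\eta .
\]
\end{lemma}
\begin{proof}
The statement is affine invariant, so we may assume that $K$ contains the unit ball and lies in the ball of radius $n$. Let $\lambda_j=2^{-j}$, and let $J$ be the least integer with $\lambda_J\le\eta^2$. For $x\in K$, put
\[
x_j=(1-\lambda_j)x,\qquad T(x)=\sum_{j=1}^J\lambda_j\nabla\Phi(x_j).
\]
The ball of radius $\lambda_j$ around $x_j$ lies in $K$. So (B3) gives $\|\nabla\Phi(x_j)\|_2\le\nu/\lambda_j$, and hence $\|x+T(x)\|_2\le n+J\nu$. Tile $\RR^n$ by cubes of diameter $\beta=\eta/6$, and partition $K$ according to the cube that contains $x+T(x)$. The number of parts is at most $\big(2\sqrt n(n+J\nu)/\beta+2\big)^n$, as claimed.

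Let $x,x'$ lie in the same part, named so that $\ell(x)\ge\ell(x')$. Put $t_j=\|x_j-x'_j\|_{x_j}$. By (B2),
\[
\sum_{j=1}^J\lambda_j\frac{t_j^2}{1+t_j}\le\langle T(x)-T(x'),x-x'\rangle\le\beta\|x-x'\|_2-\|x-x'\|_2^2\le\frac{\beta^2}4 .
\]
Since $\beta^2\le\lambda_J$, we get $t_j\le1$, and then $t_j\le\beta/\sqrt{\lambda_j}$, for every $j\le J$.

If $\ell(x)\le\eta^2$, there is nothing to prove. Otherwise choose $j\le J$ with $\lambda_j<\ell(x)\le2\lambda_j$. Then $\ell(x_j)\le\ell(x)+\lambda_j\le3\lambda_j$, and
\[
\ell(x)-\ell(x')=\frac{\ell(x_j)-\ell(x_j')}{1-\lambda_j}\le2t_j\,\ell(x_j)\le6\beta\sqrt{\lambda_j}\le\eta\sqrt{\ell(x)} .
\]
Dividing by $\sqrt{\ell(x)}+\sqrt{\ell(x')}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Choose coordinates in which $\Theta$ contains the unit ball and lies in the ball of radius $q$. As in \eqref{eq:score}, we have $P_\theta=P_0\,(1+\langle\zeta,\theta\rangle)$ with $\|\zeta\|_2\le1$.

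\emph{A convex body.} The value $V^\pi_\theta$ is a sum over trajectories of $R$ times a product of $H$ factors $P_\theta(s_{h+1}\mid s_h,a_h)$. Differentiating twice in a unit direction gives fewer than $H^2$ such sums. In each of them, two factors are replaced by functions that are at most $P_0$ in absolute value, so each sum is at most $H$ in absolute value. Therefore
\[
U^\pi(\theta)=V^\pi_\theta+\frac{H^3}2\|\theta\|_2^2
\]
has Hessian eigenvalues in $[0,2H^3]$ on $\Theta$. The function $U=\max_\pi U^\pi$ is convex, and $U(\theta)-U^\pi(\theta)=\gap_\theta(\pi)$. With $Y=2q^2H^3$ we have $0\le U^\pi\le U\le\frac34Y$. Hence
\[
K=\{(\theta,y):\theta\in\Theta,\ U(\theta)\le y\le Y\}
\]
is a convex body in $\RR^{q+1}$. Apply Lemma~\ref{lem:cover} to $K$ with $\eta=\delta/(3qH^{3/2})$, and assign each $\theta$ to the part that contains $(\theta,U(\theta))$. Since $1/\eta\le\Lambda^{16}/\sqrt\eps$ and $\ln(1/\eta)=O(\Lambda)$, there are at most $(\Lambda^{O(1)}/\sqrt\eps)^{q+1}$ parts. Let $\theta$ and $\theta'$ be assigned to the same part. We show that $\rho(\theta,\theta')\le\delta$.

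\emph{Trajectory laws.} For each $(s,a,s')$, the affine function $(\vartheta,y)\mapsto(1+\langle\zeta(s,a,s'),\vartheta\rangle)/(1+q)$ maps $K$ into $[0,1]$. Averaging over $s'\sim P_0(\cdot\mid s,a)$ gives
\[
\Hel^2\big(P_\theta(\cdot\mid s,a),P_{\theta'}(\cdot\mid s,a)\big)\le(1+q)\eta^2.
\]
By Lemma~\ref{lem:hel}(c), $\Hel(\PP^\pi_\theta,\PP^\pi_{\theta'})\le H\sqrt{1+q}\,\eta\le\delta$ for every $\pi$.

\emph{Gaps.} Fix $\pi$ and consider the affine function
\[
\ell(\vartheta,y)=y-U^\pi(\theta)-\langle\nabla U^\pi(\theta),\vartheta-\theta\rangle .
\]
By the Hessian bounds, on $K$ we have
\[
0\le y-U^\pi(\vartheta)\le\ell(\vartheta,y)\le y-U^\pi(\vartheta)+H^3\|\vartheta-\theta\|_2^2\le3Y.
\]
Moreover, $\ell(\theta,U(\theta))=\gap_\theta(\pi)$ and $\ell(\theta',U(\theta'))\ge\gap_{\theta'}(\pi)$. The property in Lemma~\ref{lem:cover}, applied to $\ell/(3Y)$, gives
\[
\sqrt{\gap_{\theta'}(\pi)}\le\sqrt{\gap_\theta(\pi)}+\sqrt{3Y}\,\eta\le\sqrt{\gap_\theta(\pi)}+\delta .
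\]
The same holds with $\theta$ and $\theta'$ exchanged. This proves the bound on $\cN(\Theta,\delta)$, and the rest follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:structured}}

\begin{proof}
For finite $\cM$, use singletons as cells. For the second claim, suppose first that
\[
\max_{s,a}\|P_\theta(\cdot\mid s,a)-P_{\theta'}(\cdot\mid s,a)\|_1\le\eta_0.
\]
Then the trajectory laws of any policy differ by at most $H\eta_0$ in $\ell_1$, and its gaps differ by at most $H^2\eta_0$. So $\rho(\theta,\theta')\le H\sqrt{\eta_0}$.

If the core has rank at most $k$, a barycentric spanner of the rows of $P$ gives
\[
P(\cdot\mid s,a)=\sum_{i\le k}\alpha_i(s,a)\,p_i,\qquad\|\alpha_i\|_\infty\le1,\quad\|p_i\|_1\le1.
\]
Each $p_i$ lies in the span of the coordinates of $\psi$. Each $\alpha_i$ is a linear function of the row $P(\cdot\mid s,a)$, so it lies in the span of the coordinates of $\phi$. For $\eta\le1$, the unit ball of an $n$-dimensional normed space can be partitioned into at most $(5/\eta)^n$ sets of diameter at most $\eta$. Doing this for every $\alpha_i$ and $p_i$ yields at most $(5/\eta)^{k(d+d')}$ classes of kernels, and within each class we may take $\eta_0=2k\eta$. Choose $\eta=\delta^2/(2kH^2)$ and apply Theorem~\ref{thm:main}.
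\end{proof}

\section{Proofs of the Lower Bounds}

\paragraph{Construction.}
Let $p=d-4$. Let $k=\min\{d',H\}-4$ for Theorem~\ref{thm:lower}, and $k=H-4$ for Theorem~\ref{thm:nopsi}. Put
\[
L=\big\lceil2^{(m+1)/(pk)}\big\rceil\le3\cdot2^{m/(pk)},\qquad\beta=\frac1{2(k+2)H}\ge\frac1{2H^2}.
\]
The unknown is an array $\theta\in\{0,\frac1L,\dots,\frac{L-1}L\}^{p\times k}$. The actions are $0$ and $1$. The states are:
\begin{itemize}
\item the start $s_0$;
\item \emph{test states} $(i,t)$, with $i\in[p]$ and $t\in\{\frac1{2L},\frac3{2L},\dots,\frac{2L-1}{2L}\}$;
\item states $b_0,\dots,b_{k+1}$;
\item two absorbing states, \textsf{on} and \textsf{off}, which pay $1/H$ and $0$ per step.
\end{itemize}
Let $\upsilon$ be the uniform distribution on $\{b_0,\dots,b_{k+1}\}$. For $j\in[k]$, let $\chi_j$ be the signed measure with masses $1,-2,1$ on $b_{j-1},b_j,b_{j+1}$. The dynamics are as follows.
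\begin{itemize}
\item At $s_0$, both actions pay $0$. The state stays at $s_0$ with probability $1-1/H$. Otherwise it moves to a test state drawn from a distribution $\lambda$, specified later.
\item At $(i,t)$, action $0$ pays $\beta t$ and moves according to $\upsilon$. Action $1$ pays $0$ and moves according to $\upsilon+\frac1{2(k+2)}\sum_j\theta_{ij}\chi_j$, which is a probability distribution.
\item At $b_j$, action $0$ pays $j/H$ and moves to \textsf{off}. Action $1$ pays $0$ and moves to \textsf{on}.
\end{itemize}
There are $p+4=d$ types of transition: from $s_0$, according to $\upsilon$, to \textsf{on}, to \textsf{off}, and one for each $i$. Let $\phi(s,a)$ be the indicator vector of the type.

\paragraph{Regret of one episode.}
Let $\ell\in[k]$ and $h=H-1-\ell$, so that $h\ge3$. The optimal value of $b_j$ at stage $h+1$ is $\max\{j,\ell\}/H$. The second difference of $j\mapsto\max\{j,\ell\}$ is $1$ at $j=\ell$ and $0$ elsewhere. Hence
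\begin{equation}\label{eq:advantage}
Q_h^*((i,t),1)-Q_h^*((i,t),0)=\beta(\theta_{i\ell}-t).
\end{equation}
The episode is in a test state at stage $h$ with probability $(1-1/H)^{h-2}/H\ge1/(eH)$.

Fix an episode and the content $z$ of the register at its start. Let $\pi_z(i,\ell,t)$ be the probability that the learner plays action $1$, given that it is at $(i,t)$ at stage $H-1-\ell$. This event determines all states seen so far in the episode, and the actions at $s_0$ have no effect. So $\pi_z$ does not depend on $\theta$. Define
\[
\hth^z_{i\ell}=\frac1L\sum_t\pi_z(i,\ell,t),\qquad e_{i\ell}(t)=\big|\pi_z(i,\ell,t)-\mathbf 1\{t<\theta_{i\ell}\}\big|,\qquad W_{i\ell}=\frac1L\sum_te_{i\ell}(t).
\]
Exactly $L\theta_{i\ell}$ values of $t$ lie below $\theta_{i\ell}$, so $W_{i\ell}\ge|\hth^z_{i\ell}-\theta_{i\ell}|$.

For any learner, the expected regret of an episode equals $\EE\sum_h[V_h^*(s_h)-Q_h^*(s_h,a_h)]$, and all summands are nonnegative. By \eqref{eq:advantage}, the regret given $z$ is at least
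\begin{equation}\label{eq:episode}
\frac\beta{eH}\sum_{i,\ell,t}\lambda(i,t)\,|\theta_{i\ell}-t|\,e_{i\ell}(t).
\end{equation}
There are at most $2^m$ arrays $\hth^z$. Each is at $\ell_\infty$ distance less than $1/(2L)$ from at most one of the $L^{pk}\ge2^{m+1}$ possible values of $\theta$. Therefore, in each episode,
\begin{equation}\label{eq:far}
\text{at least half of the arrays $\theta$ satisfy}\quad\min_z\max_{i,\ell}W_{i\ell}\ge\frac1{2L}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\lambda$ be uniform. Every next-state distribution is a linear combination of $k+4\le d'$ fixed signed measures: the next-state distribution of $s_0$, the distribution $\upsilon$, the two point masses on \textsf{on} and \textsf{off}, and $\chi_1,\dots,\chi_k$. Take these as the coordinates of $\psi$, padded with zeros. Then Assumption~\ref{ass:core} holds for every $\theta$ with the same $\phi$ and $\psi$.

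Extend $e_{i\ell}$ to $[0,1]$ by making it constant on the interval of length $1/L$ centered at each $t$. No such interval contains $\theta_{i\ell}$ in its interior, so
\[
\frac1L\sum_t|\theta_{i\ell}-t|\,e_{i\ell}(t)=\int_0^1|\theta_{i\ell}-x|\,e_{i\ell}(x)\,dx\ge\frac{W_{i\ell}^2}4 .
\]
The inequality holds because, among functions $\RR\to[0,1]$ with integral $W_{i\ell}$, the minimum is attained by the indicator of an interval centered at $\theta_{i\ell}$. By \eqref{eq:episode} and \eqref{eq:far}, the regret of each episode, averaged over a uniform $\theta$, is at least
\[
\frac12\cdot\frac\beta{eHp}\cdot\frac1{16L^2}\ge\frac{2^{-2m/q_0}}{576\,e\,dH^3}.
\]
Sum over the episodes, choose the worst $\theta$, and note that $576e<1600$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nopsi}]
Now let $\lambda$ depend on $\theta$. Draw $(i,\ell)$ uniformly from $[p]\times[k]$, and then draw $t$ with probability proportional to $1/|t-\theta_{i\ell}|$. The states, rewards and $\phi$ still do not depend on $\theta$. Each instance has the form $\phi^\top M^*\psi$ with $d'=d$: take $M^*$ to be the identity, and take the $d$ next-state distributions as the coordinates of $\psi$.

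The normalizing constant for $t$ is at most $2L\sum_{u=0}^{L-1}(u+\frac12)^{-1}\le2L(2+\ln L)$. So, for every $\ell$,
\[
\lambda(i,t)\,|\theta_{i\ell}-t|\ge\frac1{2pkL(2+\ln L)} .
\]
The quantity \eqref{eq:episode} is therefore at least $\beta\max_{i,\ell}W_{i\ell}\big/\big(2eHpk(2+\ln L)\big)$. By \eqref{eq:far}, the regret of each episode, averaged over a uniform $\theta$, is at least
\[
\frac{\beta}{8eHpk\,L(2+\ln L)}\ge\frac{2^{-m/q_1}}{48\,e\,dH^4\,(4+m/q_1)} .
\]
Sum over the episodes, choose the worst $\theta$, and note that $48e<140$.
\end{proof}

\end{document}
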